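# Generative Prediction of Signalled Rare Outcomes from One Small Pool of Timelines: The SHARE Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative electronic health record (EHR) models predict outcomes by simulating future timelines. The SCOPE and REACH estimators make this cheap for spontaneous outcomes, but an outcome of probability $p$ that is signalled by earlier tokens can still require on the order of $1/p$ timelines. We introduce Splitting with Hierarchical Allowances for Rare Events (SHARE), which grows one weighted pool in a single pass without being told the outcomes. For every model and outcome, the weighted outcome frequency is unbiased, lies in $[0,1]$, and has no more variance than Monte Carlo with the pool's initial number of timelines.

Now suppose that $d$ nonnegative scores can be computed without extra forward passes. Suppose also that an outcome's conditional risk is bounded by an unknown, time-varying nonnegative combination of them, whose mean at every stopping time is at most $\Gamma p$. Then one pool of expected size $O(d\,\Gamma\log(1/p_0)/\varepsilon^2)$ estimates each such outcome with $p\ge p_0$ to relative error $\varepsilon$ with probability $2/3$. This bound is non-asymptotic and does not depend on timeline length. For small $p_0$ and $\varepsilon$, $\Gamma\ge32$, and long enough timelines over a large vocabulary, we prove that no algorithm improves its worst-case cost by more than a factor $O(\log\Gamma)$.

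## 1 Introduction

A next-token model trained on patient timelines can predict any outcome by sampling futures and counting those in which the outcome occurs. One pool of futures serves every outcome. The drawback is cost, since estimating a risk $p$ to constant relative error takes about $1/p$ timelines.

Solo et al. [1] reduce this cost by using the next-token probability of the outcome. SCOPE sums these hazards along ordinary timelines, and REACH compounds them along timelines in which the outcome is forbidden. The variance that REACH removes, which they call *spontaneity*, is the uncertainty that remains once the other tokens are known. When earlier tokens have already decided the outcome, nothing remains to remove. They give this explanation for the absence of savings on ICU admission in their main MIMIC-IV experiment.

Such outcomes call for steering generation toward the precursors, for instance by splitting promising timelines. Solo et al. set splitting aside because it is tuned to one outcome. A second obstacle is that timelines run to thousands of tokens. A pool that serves many outcomes must be split and pruned continually as different warning signs come and go, and each pruning adds noise.

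We show that both obstacles can be removed. SHARE groups timelines into nested families and gives each family a weight allowance that it may never exceed. This keeps pruning noise from accumulating, however often the scores change.

Our contributions are as follows:

- **Guarantees for every outcome.** For any set of timelines, including one defined by multi-token logic, the weighted frequency is an unbiased probability. Its variance is at most that of Monte Carlo with the initial pool size (Theorem 1a–b).
- **Pruning without a horizon penalty.** If no particle is allowed to carry more than $\delta$ of the risk, the total noise is $\delta p$ times a logarithmic factor that does not involve the number of steps. This holds for any adaptive splitting rule (Lemma 1).
- **Logarithmic cost for signalled outcomes.** For outcomes whose risk is bounded by the scores as in Definition 1, the dependence of the pool size on $p$ falls from $1/p$ to $\log(1/p)$. No risk function is fitted (Theorem 1c–e).
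- **Optimality.** In the parameter range of Theorem 2, the worst-case cost for $d$ scores is optimal up to $O(\log\Gamma)$, and hence up to a constant for fixed $\Gamma$.

### 1.1 Problem Statement

Fix a patient history and a model $P$ over a finite vocabulary $\mathcal V$. Futures $X=X_{1:T}$ are padded to length $T$. A *forward pass* at a prefix $x$ returns $P(\cdot\mid x)$. It costs one unit and requires that the shorter prefixes of $x$ have already been evaluated. Except in Appendix C, we consider only prefixes of positive probability.

A *statistic* is given by a function $r\ge0$ on prefixes. Put

$$Y=\sum_{t=0}^T r(X_{1:t}),\qquad G(x)=r(x)+\sum_a P(a\mid x)\,G(xa),\qquad p=\mathbb EY=G(\emptyset),$$

with $G=r$ on complete timelines. Two cases matter most, and both have $G\le1$.

- **Indicator form.** For a set $A$ of timelines, let $r=\mathbf 1_A$ on complete timelines and $r=0$ elsewhere. Then $G(x)=P(A\mid x)$.
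- **SCOPE form.** For an outcome token $O$, let $r(x)=\mathbf 1\{O\notin x\}P(O\mid x)$ when $|x|<T$, and $r=0$ otherwise. Then $G(x)$ is the conditional probability that $O$ first appears after $x$.

We are also given a family $\mathcal F$ of nonnegative *scores* on prefixes and a floor $\rho\ge0$. A score $f(xa)$ must be computable from the tokens $xa$ and the forward passes already made along $x$. It may use abnormal lab tokens, earlier hazards or hidden states. For a distribution $\mu$ on prefixes of a common length, write $\mu(f)$ for the mean of $f$ and define, with $0/0=0$,

$$\sigma_\mu(x)=\sup_{f\in\mathcal F}\frac{f(x)}{\mu(f)+\rho},\qquad D=\sup_\mu\,\mu(\sigma_\mu).$$

These are the *sensitivity* and *total sensitivity* of Langberg and Schulman [2], with a floor added. For nonnegative combinations of $d$ given scores, $D\le d$.

**Definition 1.** Let $\Gamma\ge1$ and $\beta\ge0$. A statistic with $p>0$ is *$(\Gamma,\beta)$-signalled* if there are $f_1,\dots,f_T\in\mathcal F$ such that:

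1. $\rho+\mathbb E f_\tau(X_{1:\tau})\le\Gamma p$ for every stopping time $1\le\tau\le T$;
2. $\mathbb E[G(X_{1:\kappa});\,\kappa\le T]\le\beta p$, where $\kappa$ is the first $t\ge1$ with $G(X_{1:t})>f_t(X_{1:t})$.

Thus $\Gamma$ measures false alarms, and $\beta$ bounds the fraction of cases in which the score falls below the true risk. The algorithm is not told the $f_t$, and they may change at every token. See Appendix A for notation.

## 2 Description of SHARE

SHARE has integer parameters $n\ge m\ge1$. It maintains *particles*, each with a prefix, a weight $u>0$ and a depth $\ell\ge0$. Several particles may have the same prefix.

A particle of depth $\ell$ belongs to one *family* at each level $0,\dots,\ell$. Families are nested: particles that share a family at level $k$ share their families at all smaller levels. The total weight of a level-$k$ family never exceeds its *allowance*

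$$c_k=2^{-k}/n,$$

and the family is *full* when equality holds. Initially there are $n$ particles with empty prefix, weight $1/n$ and depth $0$, each in its own family. Each step $t=1,\dots,T$ has two parts.

### 2.1 Expansion

Replace each particle $(x,u)$ by all of its children $(xa,\,uP(a\mid x))$. Let $\mu_t$ be the resulting distribution on prefixes. A child with prefix $y$ receives depth

$$\ell(y)=\min\{k\ge0:\ m\,c_k\,\sigma_{\mu_t}(y)\le1\}.\tag{1}$$

It stays in its parent's families of level at most $\ell(y)$ and leaves the deeper ones.

If $\ell(y)$ exceeds the parent's depth $\ell'$, lay the child's weight along an interval starting at $0$ and cut it at the multiples of $c_{\ell(y)}$. Each piece becomes a particle. For $\ell'<k\le\ell(y)$, the pieces within a common interval $[jc_k,(j+1)c_k)$ form a new level-$k$ family.

Expansion is deterministic. It preserves nesting and the allowances, and it keeps the level-0 families full.

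### 2.2 Rounding

The *home* of a particle is its deepest full family. While two particles $x,y$ have the same home, perform the following *transfer*.

Let $\alpha$ be the largest weight that can move from $y$ to $x$ without making a weight negative or exceeding an allowance. Define $\alpha'$ in the same way for the opposite direction. Both are positive, because a family containing just one of the two particles is deeper than their home and so is not full. Add $\xi$ to the weight of $x$ and subtract it from that of $y$, where

$$\xi=\alpha\ \text{ with probability }\frac{\alpha'}{\alpha+\alpha'},\qquad \xi=-\alpha'\ \text{ otherwise}.$$

Delete any particle of weight zero.

A full family contains both particles or neither, so it stays full. Every transfer deletes a particle or fills a family, so rounding terminates. Let $\nu_t$ be the resulting distribution on prefixes, and $\nu_0$ the initial one. Only the survivors need forward passes.

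The SHARE estimate of a statistic is

$$\widehat Y=\sum_{t=0}^T\nu_t(r).$$

In indicator form this is $\nu_T(A)$. The pool does not depend on $r$, so outcomes may be chosen after generation.

## 3 Related Work

SCOPE and REACH [1] are closely related to Ross's total hazard estimator [3] and to the restricted sampler of Boyd et al. [4]. These methods leave the relative probabilities of precursor tokens unchanged.

Adaptive multilevel splitting [5] targets one event using one score. With the exact conditional risk as its score, its asymptotic relative variance is $\log(1/p)$ divided by the number of particles [6]. SHARE attains this order at finite pool sizes, with an unknown and inexact score.

Weighted ensemble [7] splits and merges particles while conserving total weight. Webber, Aristoff and Simpson [8] show that this conservation is necessary for long-run consistency. Liu et al. [9] apply weighted ensemble to language models and note that one run gives unbiased estimates of several events. Unbiased reuse is therefore not new. Our contribution is the accuracy and cost guarantee.

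The closest non-asymptotic results for sequence models concern sampling with one given approximate value function. Zhu and Lu [10] obtain particle counts polynomial in $T$ when its Bellman error is $O(1/T)$. Golowich et al. [11] allow constant-factor error and use on the order of $T\log T$ particles when each token changes the value by a bounded factor. These bounds do not involve $p$, whereas ours does not involve $T$. We do require scores on all one-token extensions, which their basic samplers do not.

RESTART [12] and ticketed diffusion Monte Carlo [13] limit the noise of repeated threshold crossings by remembering where each copy was born. Our families serve a similar purpose. Here, however, splitting may depend on the current pool, and the output is a probability distribution.

Expanding all children before pruning follows Fearnhead and Clifford [14]. The transfer is the basic move of pivotal sampling and dependent rounding [15, 16]. To our knowledge, the persistent allowances and their analysis in Lemma 1 are new.

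## 4 Proofs

**Theorem 1.** For every model, score family and horizon $T$, SHARE has the following properties.

**(a)** $\mathbb E\widehat Y=p$ for every statistic. In indicator form, $\widehat Y\in[0,1]$.

**(b)** If $r$ vanishes except on complete timelines, then $\operatorname{Var}\widehat Y\le\operatorname{Var}(Y)/n$.

**(c)** After each step, the expected number of particles is at most $n+4mD$. The expected number of forward passes is therefore at most $T(n+4mD)$.

For the remaining parts, assume $G\le1$ and $p>0$, and put $\lambda=2+\log_2(1/p)$.

**(d)** If the statistic is $(\Gamma,\beta)$-signalled, then for every $\varepsilon>0$,

$$\mathbb P\big(|\widehat Y-p|>\varepsilon p\big)\le\frac{13\sqrt{\Gamma\lambda/m}+4\beta}{\varepsilon}.$$

**(e)** Let $\Gamma\ge1$. Suppose that for each $t\ge1$, some $f_t\in\mathcal F$ satisfies $G\le f_t$ and $f_t+\rho\le\Gamma(G+p)$ on prefixes of length $t$. If $m\ge240\,\Gamma\lambda$, then

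$$\operatorname{Var}\widehat Y\le 240\,\Gamma\lambda\,p^2/m.$$

### 4.1 Unbiasedness and Comparison with Monte Carlo

Each transfer has conditional mean zero. Hence, for any function $g$ determined by the first $t-1$ steps,

$$\mathbb E[\nu_t(g)\mid\text{first }t-1\text{ steps}]=\mu_t(g).\tag{2}$$

Expansion is exact, so induction gives $\mathbb E\nu_t(g)=\mathbb Eg(X_{1:t})$ for every fixed $g$. Since $\nu_T$ has total weight one, (a) follows.

For (b), let $\nu^i$ be $n$ times the weights in the $i$th level-0 family. This is a probability distribution, and the preceding argument applies to it. Under the hypothesis of (b), expansion leaves $\nu^i(G)$ unchanged, so $\nu^i(G)$ is a martingale along the sequence of transfers. No transfer changes two of these martingales, so their final values $\nu_T^i(r)$ are uncorrelated. By Jensen's inequality,

$$\mathbb E[\nu_T^i(r)^2]\le\mathbb E\nu_T^i(r^2)=\mathbb EY^2.$$

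Each therefore has variance at most $\operatorname{Var}(Y)$, and $\widehat Y$ is their average. ∎

### 4.2 Characterization of the Cost

After rounding, distinct particles have distinct homes, so it suffices to count full families. There are $n$ at level $0$. At level $k\ge1$ they are disjoint, have weight $c_k$, and contain only particles of depth at least $k$. The number of particles is thus at most

$$n+\sum_{k\ge1}\frac{\nu_t(\ell\ge k)}{c_k}=n+\nu_t\Big(\sum_{k=1}^{\ell}\frac1{c_k}\Big).$$

When $\ell\ge1$, minimality in (1) gives $\sum_{k=1}^\ell 1/c_k<4/c_{\ell-1}<4m\sigma_{\mu_t}$. By (2), $\mathbb E\nu_t(\sigma_{\mu_t})=\mathbb E\mu_t(\sigma_{\mu_t})\le D$. This proves (c). ∎

### 4.3 Characterization of the Rounding Variance

Define

$$Z_t=\sum_{s<t}\nu_s(r)+\nu_t(G).$$

Then $Z_0=p$ and $Z_T=\widehat Y$. The recursion for $G$ gives $Z_{t-1}=\sum_{s<t}\nu_s(r)+\mu_t(G)$. So $Z$ is a nonnegative martingale that moves only at transfers, each of which changes it by $\xi\,(G(x)-G(y))$.

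Call step $t$ *$\delta$-safe* if $c_{\ell(y)}G(y)\le\delta$ for every child $y$ created in that step. The next lemma does not use rule (1).

**Lemma 1.** Assume $G\le1$ and let $\delta>0$. Let $\tau\le\tau'$ be stopping times of the algorithm with values in $\{0,\dots,T\}$, and suppose that every step $t$ with $\tau<t\le\tau'$ is $\delta$-safe. Then

$$\mathbb E(Z_{\tau'}-Z_\tau)^2\le10\,(K+1)\,\delta\ \mathbb E[Z_\tau;\ \tau<T],\qquad K=\Big\lceil\log_2\max\Big\{1,\frac1{n\delta}\Big\}\Big\rceil.$$

The idea is to cut the risk into dyadic bands and assign band $k$ to the level-$k$ families. Such a family holds at most $\delta$ of its band, and a particle can leave it only when carrying none. This limits the family's total fluctuation, no matter how many steps are taken.

*Proof.* Put $\theta_{-1}=0$ and $\theta_k=\delta/c_k$ for $k\ge0$. Define

$$G_k=\min(G,\theta_k),\qquad h_k=G_k-G_{k-1}.$$

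Since $\theta_K\ge1$, we have $G=\sum_{k=0}^Kh_k$. In a safe step,

$$\ell(y)<k\quad\Longrightarrow\quad h_k(y)=0.\tag{3}$$

*Step 1: reduction to bands.* For any prefixes $x,y$,

$$(G(x)-G(y))^2\le5\sum_{k=0}^K\big(h_k(x)-h_k(y)\big)^2.\tag{4}$$

To see this, suppose $G(x)>G(y)$. Then $\Delta_k=h_k(x)-h_k(y)$ is the length of $[G(y),G(x)]\cap[\theta_{k-1},\theta_k]$. Let $j$ be the largest index with $\Delta_j>0$, and set $\Delta_{-1}=0$. If $\Delta_k>0$ for some $k\le j-2$, then band $j-1$ is entirely covered, and

$$\Delta_{j-1}=\theta_{j-2}\ge\sum_{k\le j-2}\Delta_k.$$

In every case, therefore, $\sum_k\Delta_k\le\Delta_j+2\Delta_{j-1}$. The Cauchy–Schwarz inequality gives (4).

*Step 2: a potential for each band.* Fix $k$. Write $u_x$ for the current weight of particle $x$. For each level-$k$ family $C$, let $M_C=\sum_{x\in C}u_xh_k(x)$. The allowance gives $0\le M_C\le c_k\theta_k=\delta$ at all times. Define

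$$\Psi_k=2\delta\sum_xu_xG_k(x)-\sum_CM_C^2.$$

Since $M_C^2\le\delta M_C$ and $h_k\le G_k\le G$,

$$0\le\Psi_k\le2\delta\sum_xu_xG(x).\tag{5}$$

*Step 3: a safe expansion does not increase $\Psi_k$.* For a parent $x$, put

$$e_j(x)=u_x\Big(G_j(x)-\sum_aP(a\mid x)\,G_j(xa)\Big).$$

This is nonnegative, because $r\ge0$ and $\min(\cdot,\theta_j)$ is concave and nondecreasing. Expansion lowers the first term of $\Psi_k$ by $2\delta\sum_xe_k(x)$.

Let $M_C'$ be the new value for an existing family $C$. By (3), the children that leave $C$ have $h_k=0$. So $M_C'$ equals the weighted sum of $h_k$ over *all* children of members of $C$, and

$$M_C-M_C'=\sum_{x\in C}\big(e_k(x)-e_{k-1}(x)\big)\le\sum_{x\in C}e_k(x).$$

It follows that

$$M_C^2-M_C'^2\le2M_C(M_C-M_C')\le2\delta\sum_{x\in C}e_k(x).$$

Summed over the disjoint families $C$, this is at most the decrease in the first term. Newly created families can only lower $\Psi_k$.

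*Step 4: the potential pays for each transfer.* Condition on the state before a transfer between $x$ and $y$ in a safe step. The first term of $\Psi_k$ has mean change zero.

If $x$ and $y$ share a level-$k$ family, then $\sum_CM_C^2$ has mean increase $\mathbb E[\xi^2]\,(h_k(x)-h_k(y))^2$. Otherwise its mean increase is $\mathbb E[\xi^2]\,(h_k(x)^2+h_k(y)^2)$. By (3), this formula also holds when either particle has no level-$k$ family. Since $h_k\ge0$, in both cases $\Psi_k$ decreases in mean by at least

$$\mathbb E[\xi^2]\,\big(h_k(x)-h_k(y)\big)^2.$$

*Step 5: summation.* Sum Steps 3 and 4 over the steps in $(\tau,\tau']$. By (5) and $\nu_\tau(G)\le Z_\tau$,

$$\mathbb E\sum_{\text{transfers}}\xi^2\big(h_k(x)-h_k(y)\big)^2\le2\delta\,\mathbb E[Z_\tau;\ \tau<T].$$

Now sum over $k$, apply (4), and use the orthogonality of martingale increments. ∎

Note that $K+1\le\lambda$ whenever $n\delta\ge p$.

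### 4.4 Relative Error for Signalled Outcomes

Suppose $G\le f_t$ on prefixes of length $t$. The definition of sensitivity and rule (1) give

$$c_{\ell(y)}G(y)\le c_{\ell(y)}\,\sigma_{\mu_t}(y)\,\big(\mu_t(f_t)+\rho\big)\le\frac{\mu_t(f_t)+\rho}{m}.\tag{6}$$

**Proof of (d).** First separate the missed cases. Put $r'(x_{1:t})=r(x_{1:t})\mathbf 1\{\kappa>t\}$ and $r''=r-r'$, and mark the associated quantities with the same primes. Then $G'\le1$, $G'\le f_t$ on prefixes of length $t\ge1$, $p'\le p$ and $p''\le\beta p$. Since $\widehat Y''$ is nonnegative and unbiased, $\mathbb E|\widehat Y''-p''|\le2\beta p$. Hence

$$\mathbb P\big(|\widehat Y''-p''|>\varepsilon p/2\big)\le4\beta/\varepsilon.\tag{7}$$

Next let $H$ be the Snell envelope of the scores. That is, $H_T=f_T$,

$$H_t(x)=\max\Big\{f_t(x),\ \sum_aP(a\mid x)H_{t+1}(xa)\Big\}\quad(1\le t<T),$$

and $H_0=\mathbb EH_1(X_1)=\sup_\tau\mathbb Ef_\tau(X_{1:\tau})$. By (2), $W_t=\rho+\nu_t(H_t)$ is a nonnegative supermartingale. It satisfies $W_0\le\Gamma p$ and $\mu_t(f_t)+\rho\le W_{t-1}$.

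Put $b=\varepsilon\sqrt{m/(40\Gamma\lambda)}$. We may assume $b\ge1$, since otherwise the bound in (d) exceeds one. Let $\tau'$ be the first $t$ with $W_t>b\Gamma p$, or $T$ if there is none. Ville's maximal inequality gives $\mathbb P(\tau'<T)\le1/b$.

By (6), all steps up to $\tau'$ are $\delta$-safe for $G'$ with $\delta=b\Gamma p/m$, and $n\delta\ge p$. Lemma 1 with $\tau=0$ and Chebyshev's inequality yield

$$\mathbb P\big(|\widehat Y'-p'|>\varepsilon p/2\big)\le\frac1b+\frac{40\,b\,\Gamma\lambda}{m\varepsilon^2}=\frac{2\sqrt{40\,\Gamma\lambda/m}}{\varepsilon}.$$

Adding (7) proves (d). ∎

**Proof of (e).** By (6) and $\mu_t(G)\le Z_{t-1}$, step $t$ is safe with $\delta=\Gamma(p+Z_{t-1})/m$. Set $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first $t$ with $Z_t>2^jp$, or $T$ if there is none. The steps in $(\tau_j,\tau_{j+1}]$ are safe with $\delta_j=3\cdot2^j\Gamma p/m$.

Write $Z^*=\max_tZ_t$. Orthogonality, Lemma 1 and optional stopping give

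$$\operatorname{Var}\widehat Y\le\frac{30\Gamma\lambda}{m}\,\mathbb E\Big[Z_T\sum_{j\ge0}2^jp\,\mathbf 1\{\tau_j<T\}\Big]\le\frac{60\Gamma\lambda}{m}\,\mathbb E[Z_TZ^*].$$

By the Cauchy–Schwarz and Doob inequalities, $\mathbb E[Z_TZ^*]\le2\,\mathbb EZ_T^2=2(p^2+\operatorname{Var}\widehat Y)$. Since $120\Gamma\lambda/m\le1/2$, rearranging proves (e). ∎

## 5 Results

### 5.1 Token Cost of a Panel of Outcomes

Fix a smallest risk of interest $p_0\le1/2$ and an accuracy $\varepsilon\le1$. Take

$$n=m=\big\lceil2704\,\Gamma\,(2+\log_2(1/p_0))/\varepsilon^2\big\rceil.$$

Parts (c) and (d) of Theorem 1 give the following.

**Corollary 1.** One pool, at an expected cost of

$$O\!\left(T\,(1+D)\,\Gamma\,\frac{\log(1/p_0)}{\varepsilon^2}\right)$$

forward passes, estimates each $(\Gamma,\varepsilon/48)$-signalled outcome with $p\ge p_0$ to relative error $\varepsilon$ with probability at least $2/3$.

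Taking medians over $O(\log(N/\eta))$ independent pools makes $N$ such estimates simultaneously accurate with probability $1-\eta$. Appendix B proves the following bounds on $D$.

| Score family $\mathcal F$ | Floor | Bound on $D$ |
|---|---|---|
| Nonnegative combinations of $d$ nonnegative scores | $\rho=0$ | $d$ |
| Absolute values of linear functions of $d$ features | $\rho=0$ | $d$ |
| Sums $\sum_{j\le d}\varphi_j(s_j)$, with each $\varphi_j:\mathbb R\to[0,1]$ nondecreasing | $\rho>0$ | $d\ln(1+d/\rho)$ |

In the last row, SHARE uses the warning scores $s_j$ only through their ranks in the pool, so they need no calibration.

Three examples illustrate Definition 1.

- **Spontaneous outcomes.** If the future risk never exceeds $\Gamma p$, the SCOPE form is $(\Gamma,0)$-signalled by a constant score with $\rho=0$.
- **Outcomes with visible precursors.** Suppose $\rho\le p$ and, for each $t$, some $f_t\in\mathcal F$ lies between $P(A\mid x)$ and $C\,(P(A\mid x)+p)$. By optional stopping, the indicator form is $(2C+1,0)$-signalled. The factor $C$ is paid once, even if the error changes at every token.
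- **Next-token probabilities as features.** Let $P$ be a hidden Markov model with $s$ states and linearly independent emission distributions. The predictive law of the state is then linear in $P(\cdot\mid x)$. So at each position, the probability that $O$ appears after $xa$ is linear in $\mathbf e_a\otimes P(\cdot\mid x)/P(a\mid x)$, where $\mathbf e_a$ is a coordinate vector. This probability is a supermartingale that starts at $p$ and dominates the SCOPE form of $G$. Hence every single-token outcome with $p>0$ is $(1,0)$-signalled, with $\rho=0$ and $D\le s|\mathcal V|$.

### 5.2 Optimality

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\Gamma\ge32$, $0<\varepsilon\le1/8$, $0<p_0\le(2d\Gamma)^{-2}$ and $T\ge\log_2(1/p_0)$. There exist a finite vocabulary, $d$ outcome tokens and $d$ nonnegative scores for which the following holds, with $\mathcal F$ the nonnegative combinations of these scores and $\rho=0$.

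Consider the models in which all $d$ outcomes have probability at least $p_0$ and are $(\Gamma,0)$-signalled in indicator form. Suppose an algorithm accesses the model through forward passes and, on every such model, estimates each outcome to relative error $\varepsilon$ with probability at least $2/3$. Then on some such model its expected number of forward passes is at least

$$c\,T\,d\,\Gamma\,\frac{\log(1/p_0)}{\varepsilon^2\log\Gamma}.$$

The algorithm may be biased, may backtrack, and may know the outcomes in advance. The proof is in Appendix C.

For fixed $\Gamma$ in this range, the optimal cost is therefore $\Theta(d\log(1/p_0)/\varepsilon^2)$ timelines. In the models of Appendix C every outcome hazard is $0$ or $1$. There, SCOPE and REACH have the Monte Carlo variance and need on the order of $1/(p\varepsilon^2)$ timelines.

## 6 Conclusion

Advance signalling of an outcome limits what SCOPE and REACH can gain. When the signal is visible to a score family of small total sensitivity, it also permits an exponential improvement in the dependence on rarity. SHARE obtains this improvement for all such outcomes from one pool, whose size does not grow with timeline length.

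### 6.1 Limitations

The logarithmic bound requires Definition 1. We have not measured $\Gamma$ or $\beta$ on clinical models, and the pool does not certify them. The constants are not optimized, so the theorems do not establish savings at the budgets used in [1].

Cost is bounded in expectation and counted at the padded length $T$. It excludes the arithmetic needed to score and round all one-token extensions. Theorem 1(b) covers statistics evaluated on complete timelines, including the SCOPE total, but not the running SCOPE form. We do not claim that SHARE always has lower variance than REACH. Finally, a factor $\log\Gamma$ separates the upper and lower bounds.

### 6.2 Future Work

Theorem 1(a–b) and Lemma 1 hold for any depth rule that uses only information available before the step's transfers. A scheduler could therefore move computation between patients at every token without introducing bias. The best such rule for a cohort-level objective remains open, as does the empirical question of which inexpensive scores give small $\Gamma D$.

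## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $Y,\ p,\ \widehat Y$ | A statistic, its mean and its SHARE estimate |
| $G(x)$ | Expected remaining value of the statistic at prefix $x$ |
| $\mathcal F,\ \rho,\ D$ | Score family, floor and total sensitivity |
| $\Gamma,\ \beta$ | False-alarm factor and missed fraction |
| $n,\ m$ | Initial pool size and splitting intensity |
| $c_k$ | Allowance of a level-$k$ family |
| $\mu_t,\ \nu_t$ | The pool before and after rounding in step $t$ |

## Appendix B: Bounds on the Total Sensitivity

These are standard arguments from sensitivity sampling [2], included for completeness. SHARE may use any upper bound on $\sigma_\mu$ in (1), provided that $D$ bounds its mean.

**Nonnegative combinations.** For $f=\sum_ja_jg_j$ with $a_j,g_j\ge0$, we have $f(x)/\mu(f)\le\max_jg_j(x)/\mu(g_j)$ on the support of $\mu$. The right side has mean at most $d$.

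**Linear functions.** The linear functions of the features form a subspace of $L^1(\mu)$ of dimension at most $d$. By Auerbach's lemma, it has a basis of unit vectors $g_j$ whose coordinate functionals have norm one. Every $g$ in the subspace therefore satisfies $|g(x)|\le\mu(|g|)\sum_j|g_j(x)|$ on the support of $\mu$. The sum has mean at most $d$.

**Monotone transformations.** Let $v_j(x)=\mu(s_j\ge s_j(x))$. For $f=\sum_j\varphi_j(s_j)$,

$$f(x)=\sum_j\int_0^1\mathbf 1\{\varphi_j(s_j(x))>z\}\,dz,\qquad\mu(f)+\rho=\sum_j\int_0^1\Big(\mu\big(\varphi_j(s_j)>z\big)+\frac\rho d\Big)dz.$$

Wherever the indicator equals one, the corresponding probability is at least $v_j(x)$. Hence $\sigma_\mu\le\max_j(v_j+\rho/d)^{-1}$. Since $\mu(v_j\le z)\le z$, each of these $d$ terms has mean at most $\int_0^1(z+\rho/d)^{-1}dz=\ln(1+d/\rho)$. ∎

## Appendix C: Proof of Theorem 2

Put

$$\gamma=\frac8\Gamma,\qquad S=\Big\lfloor\frac{\log(1/(2dp_0))}{\log\Gamma}\Big\rfloor,\qquad q=\Big\lfloor\frac{T-2}{S}\Big\rfloor.$$

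The hypotheses give $\gamma\le1/4$, $\gamma^S\ge2dp_0$ and $S\ge\log(1/p_0)/(2\log\Gamma)\ge1$. They also give $T\ge2S+2$, so $q\ge2$ and $q-1\ge T/(8S)$.

**The models.** A model is specified by a table of bits $b(i,s,j)$, with $i\le d$, $s\le S$ and $j\le J$. The integer $J$ is chosen below.

The first token is a uniform branch $i$. Up to $S$ stages follow. Stage $s$ consists of a uniform label $j$, then $q-2$ padding tokens, then a verdict. The verdict is PASS with probability $(\gamma+b(i,s,j))/2$ and FAIL otherwise. After a FAIL the model emits only padding. After $S$ passes it emits $O_i$ and then padding. At any prefix that violates this format, it emits padding.

Only a forward pass immediately before a verdict depends on the table, and it reveals one bit. Reading that bit requires $q-1$ forward passes within its stage, and these are distinct for distinct bits.

Let $\pi_{i,s}$ be the pass probability averaged over labels, so that $O_i$ has probability $p_i=d^{-1}\prod_s\pi_{i,s}$. Call a table *admissible* if $2^{-1/S}\le\pi_{i,s}/\gamma\le2^{1/S}$ for all $i,s$. In that case $p_i\ge\gamma^S/(2d)\ge p_0$.

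**The scores.** If $x$ lies in branch $i$ and contains $s$ passes and no FAIL, put $g_i(x)=\gamma^{\max(S-1-s,\,0)}$. Otherwise put $g_i(x)=0$. These scores do not depend on the table.

Let $U_i(x)$ be the conditional probability that the timeline contains $O_i$. Suppose the table is admissible, and $x$ is a prefix in branch $i$ with $s<S$ passes and no FAIL. The current stage is passed with conditional probability in $[\gamma/2,1]$. The later stages are all passed with probability within a factor two of $\gamma^{S-1-s}$. At the other nonempty prefixes of positive probability, $U_i=g_i\in\{0,1\}$. Hence in all cases

$$U_i\le2g_i\le\Gamma U_i.$$

Since $U_i$ is a martingale, every outcome is $(\Gamma,0)$-signalled.

**Reduction to testing.** Put $\eta=4\varepsilon/S$. Under $Q_0$, all bits are independent Bernoulli$(\gamma)$. Under $Q_i$, those of branch $i$ are instead Bernoulli$(\gamma(1+2\eta))$. This parameter is at most $1/2$.

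Let $\bar p=\gamma^S/d$. As $J\to\infty$, $p_i$ converges in probability to $\bar p$ under $Q_0$ and to $(1+\eta)^S\bar p$ under $Q_i$. We have

$$1+4\varepsilon\le(1+\eta)^S<2,\qquad 1+\varepsilon<1+2\varepsilon<(1-\varepsilon)(1+4\varepsilon).$$

We can therefore fix $J$ so large that, for each $i$ and under both $Q_0$ and $Q_i$, the following holds with probability at least $0.99$: the table is admissible, and comparing any $\varepsilon$-accurate estimate of $p_i$ with $(1+2\varepsilon)\bar p$ identifies the hypothesis.

Let $B$ be the algorithm's largest expected cost over admissible tables. Stop it if it would exceed $100B$ forward passes. On an admissible table, this loses at most $0.01$ in success probability. The resulting test of $Q_0$ against $Q_i$ is correct with probability greater than $5/8$ under each. The two laws of the transcript thus have total variation distance at least $1/4$. By Pinsker's inequality, their relative entropy is at least $1/8$.

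The stopped algorithm reads at most $100B/(q-1)$ distinct bits. So for some $i$, it reads at most $100B/(d(q-1))$ bits of branch $i$ in expectation under $Q_0$. Each of these contributes relative entropy

$$\mathrm{kl}\big(\gamma,\ \gamma(1+2\eta)\big)\le\frac{(2\eta\gamma)^2}{\gamma/2}=\frac{128\,\varepsilon^2\gamma}{S^2},$$

where we used $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. All other bits contribute zero. The chain rule now gives

$$\frac18\le\frac{100B}{d(q-1)}\cdot\frac{128\,\varepsilon^2\gamma}{S^2}.$$

Substituting $q-1\ge T/(8S)$, $\gamma=8/\Gamma$ and $S\ge\log(1/p_0)/(2\log\Gamma)$ completes the proof. ∎
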